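# Prediction Horizons of Contraction-Based NMPC for Weakly Actuated Conservative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based Nonlinear Model Predictive Control (NMPC) was conjectured to work with any positive definite penalty, and to need a much shorter horizon when the penalty is well chosen. This paper quantifies both statements as the input bound $\mu$ tends to zero. The plants are smooth, their free motion preserves volume and a compact energy sublevel set, and they satisfy a Lie rank condition and an accessibility condition. Any state below a fixed lower energy level can then be steered to any other such state in $O(1/\mu)$ steps, whatever the length of the brackets, the resonances or the chaos in the free motion. Every penalty therefore contracts within $O(1/\mu)$ steps, and no better rate holds throughout the class for penalties that do not depend on $\mu$. If the linearization at the target is controllable, a penalty with a number of terms polynomial in $1/(\mu N)$ achieves any horizon $N$ between a constant and $1/\mu$. For sampled plants whose drift rotates the control fields within a finite-dimensional space, every conserved penalty without spurious local minima has a horizon independent of $\mu$.

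*Key words:* Model Predictive Control, Nonlinear Systems, Prediction Horizon, Weak Actuators.

## 1 Introduction

Stability proofs for NMPC usually require the predicted trajectory to end in a terminal set [17]. The horizon must then be as long as a complete transfer to that set, which is costly when the actuators are weak. Contraction-based formulations only require some penalty $W$ to decrease by a fixed factor within the horizon. Alamir [1] gave such a formulation without terminal constraints, together with a driftless example in which three steps suffice however small one of the input bounds is. He conjectured that any positive definite penalty can be used for a stabilizable plant, and that a good choice can shorten the horizon drastically.

Later schemes take a contraction or finite-step Lyapunov property as a hypothesis [2,10,19,20]. For nonholonomic plants, tailored costs give local stability without terminal ingredients [15]. These works do not determine how the horizon depends on the input bound $\mu$ when a drift overpowers the actuators. Yet this is the normal situation for a spacecraft, a lightly damped mechanism or a quantum system.

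In the ideal models of such plants the drift preserves volume. The theorems of Lobry [16] and Bonnard [6] then give controllability with arbitrarily small inputs under a Lie rank condition. They rest on Poincaré recurrence and give no bound on the time. A direct estimate is discouraging, since a bracket of length $d$ moves the state by about $\mu^d$ and every reversal of the drift costs a recurrence time. Times of order $1/\mu$ are known from averaging when the free motion is periodic [5], and from volume growth when every state direction is directly actuated [7,8]. A related rate is known for the mixing of hypoelliptic diffusions with small noise [4].

The main result of this paper is that the time is $O(1/\mu)$ for every plant satisfying the conservation, rank and accessibility assumptions of Section 2. The plant may have a single input, the sampling period is fixed, and an energy constraint is respected. Moreover, errors of size polynomial in $\mu$ can be corrected along the way, whereas a Lipschitz estimate over the whole transfer only tolerates errors of size $e^{-C/\mu}$.

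The proof follows the volume of the reachable set, as in [7,8]. It bounds the growth of this volume by telescoping along words, as in [9], with commutator words in the manner of [11]. The key observation is that these words may run the drift backwards. The plant cannot follow them, but they still bound the growth of its reachable set from below.

Section 2 states the assumptions. Section 3 proves the main result. Section 4 shows how the choice of the penalty shortens the horizon. Section 5 treats sampling and the closed loop. Section 6 gives examples, including the lower bound for fixed penalties, and Section 7 concludes.

## 2 Definitions and notation

The plant is
$$x_{k+1}=f(x_k,u_k),\qquad u_k\in\mathbb U_\mu:=[-\mu,\mu]^m,\qquad 0<\mu\le1. \tag{1}$$
The state lies in an $n$-dimensional Riemannian manifold $M$ with a smooth positive density. The volume of a measurable set $R$ is $|R|$, and $B(x,r)$ is an open ball. The map $f$ is smooth and each $f_u:=f(\cdot,u)$ is a diffeomorphism. The *drift* is $F:=f_0$. The *reversed plant* is $x_{k+1}=f_{u_k}^{-1}(x_k)$.

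**Assumption 1.** $F$ preserves volume. There is a smooth $H\ge0$ with compact sublevel sets such that $H\circ F=H$. The number $E$ is a regular value of $H$, and $\{H<E\}$ is nonempty and connected.

Fix $E_0<E$ and put
$$\mathbb G:=\{H\le E\},\qquad \mathbb K:=\{H\le E_0\}.$$
The volume is normalized so that $|\mathbb G|=1$. If $M$ is compact and connected, one can take $H=0$ and $\mathbb K=\mathbb G=M$. The maps $f_u$ with $u\ne0$ need not preserve volume.

The first-order effect of input $i$ at step $j\ge0$ is described by the following vector fields (compare [13]):
$$g^{j,i}_t:=F^{-j-1}\circ f_{te_i}\circ F^{j},\qquad X_{j,i}:=\partial_t g^{j,i}_t\big|_{t=0}. \tag{2}$$

**Assumption 2.** The Lie algebra generated by the $X_{j,i}$ has rank $n$ at every point of $\mathbb G$.

By compactness, finitely many brackets suffice. Let $d$ be their largest length and put $Q:=n(2d-1)$.

**Assumption 3.** There is $J$ with the following property, for both (1) and the reversed plant. For each initial state in $\mathbb G$, some $n\times n$ minor of the Jacobian of $\mathbf u=(u_0,\dots,u_{J-1})\mapsto x_J$ does not vanish to infinite order at $\mathbf u=0$.

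For analytic plants, Assumption 3 is forward and backward accessibility. The main examples are *sampled plants*, obtained from
$$\dot x=X_0(x)+\sum_{i=1}^m u_iX_i(x) \tag{3}$$
by holding the input for a period $\tau$. Section 5 derives Assumptions 1–3 from standard conditions on (3).

**Remark 1.** Without volume preservation, an attracting fixed point can trap all trajectories with small inputs. Without Assumption 2 the time can be much longer than $1/\mu$, as $x^+=x+u^3$ on the circle shows.

A trajectory is *admissible* if its inputs lie in $\mathbb U_\mu$ and its states lie in $\mathbb G$. Let $T_\mu$ be the least $T$ such that every $x\in\mathbb K$ can be steered to every $y\in\mathbb K$ by an admissible trajectory of at most $T$ steps.

Whenever penalties are discussed, a target $o\in\mathbb K$ with $F(o)=o$ is given. A *penalty* is a continuous $W:\mathbb G\to[0,\infty)$ that vanishes exactly at $o$. Put $\mathbb D_W:=\{W\le1\}$. The *contraction horizon* $N_\mu(W)$ is the least $N$ for which there is $\gamma<1$ such that every $x\in\mathbb D_W$ starts an admissible trajectory with
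$$\min_{1\le \ell\le N}W(x_\ell)\le\gamma W(x). \tag{4}$$
Shorter trajectories can always be extended by zero inputs. For $\mathbb D_W=\mathbb G$, condition (4) is the contraction assumption of [1].

The letters $c,C$ denote positive constants that do not depend on $\mu$ and may change from line to line. In Sections 3 and 4, $\mu$ is sufficiently small unless stated otherwise. Two consequences of Assumption 1 are used throughout:

- On $\{H\le E+1\}$, the maps $f_u^{\pm1}$ change $H$ by $O(|u|)$ and have Jacobian determinant $1+O(|u|)$ in absolute value.
- The layer $\{|H-E|\le t\}$ has volume $O(t)$ as $t\to0$.

## 3 The horizon for an arbitrary penalty

For measurable $R\subset\mathbb G$, put
$$\delta(R):=\sup_{u\in\mathbb U_\mu}|f_u(R)\,\triangle\,R|.$$
Since $|f_u(R)|=(1+O(\mu))|R|$, either half of the symmetric difference controls the whole:
$$\delta(R)\le 4\sup_{u\in\mathbb U_\mu}|f_u^{\pm1}(R)\setminus R|+C\mu|R|\qquad\text{for each choice of sign.} \tag{5}$$

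The first lemma shows that a set which is nearly invariant under the plant is nearly invariant under small displacements in all directions.

**Lemma 1.** *Under Assumptions 1 and 2 there is $\rho_0>0$ such that, **if** $\mu\le\rho\le\rho_0$ and $r=\rho^{2d-1}$, **then** every measurable $R\subset\mathbb G$ satisfies*
$$\int_R|B(x,r)\setminus R|\,dx\le C\,r^n\,\frac{\rho}{\mu}\,\delta(R). \tag{6}$$

PROOF. *Words.* A word of length $l$ is a composition of $l$ letters $f_u^{\pm1}$ with $u\in\mathbb U_\mu$. If $l\le c/\mu$, every partial composition maps $\mathbb G$ into $\{H\le E+1\}$ and changes volumes by a factor in $[1/2,2]$. The points of $R$ that a given letter sends out of $R$ have volume at most $2\delta(R)$. Classifying points by their first exit from $R$ gives, for any such word $w$,
$$|\{x\in R: w(x)\notin R\}|\le4l\,\delta(R). \tag{7}$$

*Approximate flows.* Cover $\mathbb G$ by finitely many compact patches, each inside a chart, such that on each patch some $n$ right-nested brackets $Z_1,\dots,Z_n$ of length at most $d$ are independent. Let $\Lambda\ge1$ be a constant, fixed below in terms of these brackets only, and put $k:=\lceil\Lambda\rho/\mu\rceil$. For each field $Y=X_{j,i}$ occurring in the brackets, set
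$$\Phi^Y_t:=(g^{j,i}_{t/k})^k .$$
For $|t|\le\Lambda\rho$ this is a word of length at most $C\rho/\mu$. It satisfies $\Phi^Y_0=\mathrm{id}$ and $\partial_t\Phi^Y_t|_{t=0}=Y$.

Near $\{0\}\times\mathbb G$, each derivative in $(t,x)$ of $\Phi^Y_t$ and of its inverse is bounded uniformly in $k$. Indeed, after embedding $M$ in a Euclidean space, one has $g^{j,i}_t(x)=x+t\,a(t,x)$ with $a$ smooth. So $\Phi^Y_t$ consists of $k$ Euler steps of size $1/k$ for the field $t\,a(t/k,x)$, whose derivatives are uniformly bounded. The discrete Gronwall inequality then bounds the derivatives of each order in turn. The inverse has the same form.

*Words along a bracket.* Let $Z=[Y_1,[\dots,[Y_p,Y_0]\dots]]$ with $0\le p\le d-1$. For $t\in[0,\rho]^p$ put
$$h_t:=\Phi^{Y_p}_{t_p}\circ\dots\circ\Phi^{Y_1}_{t_1}.$$
The map $h_t^{-1}\circ\Phi_s^{Y_0}\circ h_t$ is the identity at $s=0$, and its $s$-derivative there is the pullback $h_t^*Y_0$. The mixed derivative $\partial_{t_1}\cdots\partial_{t_p}(h_t^*Y_0)$ equals $Z$ at $t=0$.

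Let $w^Z_s$ be the composition of the maps $h_t^{-1}\circ\Phi^{Y_0}_{\pm s}\circ h_t$ over the corners $t\in\{0,\rho\}^p$, with the signs of the mixed finite difference. Then $w_0^Z=\mathrm{id}$ and
$$\partial_sw^Z_s\big|_{s=0}=\int_{[0,\rho]^p}\partial_{t_1}\cdots\partial_{t_p}(h_t^*Y_0)\,dt=\rho^p\,(Z+O(\rho)).$$

*Covering a ball.* Fix a patch and let $Z_i$ have length $p_i+1$. For $\sigma\in[-\Lambda,\Lambda]^n$ put
$$w_\sigma:=w^{Z_n}_{s_n}\circ\dots\circ w^{Z_1}_{s_1},\qquad s_i:=r\rho^{-p_i}\sigma_i .$$
Here $|s_i|\le\Lambda\rho^d$, so $w_\sigma$ is a word of length at most $C\rho/\mu$. Its second derivatives in $s$ are bounded. For $x$ in the patch, this gives
$$\partial_{\sigma_i}w_\sigma(x)=r\rho^{-p_i}\big[\rho^{p_i}(Z_i(x)+O(\rho))+O(\rho^d)\big]=r\,(Z_i(x)+O(\rho)).$$
Choose $\Lambda$ large and then $\rho_0$ small. The map $\sigma\mapsto w_\sigma(x)$ sends $0$ to $x$, covers $B(x,r)$, and has Jacobian at most $Cr^n$. Hence
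$$|B(x,r)\setminus R|\le Cr^n\int\mathbf 1[w_\sigma(x)\notin R]\,d\sigma .$$
Integrate over the points of $R$ in the patch, apply (7) for each $\sigma$, and sum over the patches. $\square$

The next two lemmas give the growth of small sets and of large sets. Put
$$\varphi(v):=\min\{v,\ \mu v^{1-1/Q}\}.$$

**Lemma 2.** *Under Assumptions 1 and 2 there is $v_*>0$ such that, **if** $R\subset\mathbb G$ and $|R|\le v_*$, **then** for each choice of sign*
$$\sup_{u\in\mathbb U_\mu}|f_u^{\pm1}(R)\setminus R|\ge c\,\varphi(|R|).$$

PROOF. Write $v=|R|$. Small balls centered in $\mathbb G$ satisfy $|B(x,r)|\ge c_0r^n$. Take $\rho=\max\{\mu,(2v/c_0)^{1/Q}\}$ in Lemma 1. Since $r^n=\rho^Q$, one has $|B(x,r)\setminus R|\ge c_0r^n/2$. So (6) gives $\delta(R)\ge c\mu v/\rho$. When $\mu$ and $v_*$ are small, so is $\rho$, and the term $C\mu v$ in (5) is at most half of this bound. Finally, $\mu v/\rho\ge c\varphi(v)$. $\square$

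**Lemma 3.** *Under Assumptions 1 and 2, for each $a>0$ there is $c_a>0$ such that, **if** $\mu$ is small enough, $R\subset\mathbb G$ and $a\le|R|\le1-a$, **then***
$$b(R):=\sup_{u\in\mathbb U_\mu}|(\mathbb G\cap f_u(R))\setminus R|\ge c_a\mu .$$

PROOF. Otherwise there are $\mu_l\to0$ and such sets $R_l$ with $b(R_l)=o(\mu_l)$. Since $|f_u(\mathbb G)\setminus\mathbb G|=O(\mu)$, inequality (5) gives $\delta(R_l)\le C\mu_l$.

Let $A_r$ denote averaging over balls of radius $r=\rho^{2d-1}$. For each fixed small $\rho$ and all large $l$, Lemma 1 yields
$$\|\mathbf 1_{R_l}-A_r\mathbf 1_{R_l}\|_{L^1}\le C\rho .$$
For fixed $r$, the functions $A_r\mathbf 1_{R_l}$ are bounded, equicontinuous and supported in a common compact set. Hence a subsequence of $\mathbf 1_{R_l}$ converges in $L^1$. Its limit is $\mathbf 1_R$ for a set with $a\le|R|\le1-a$.

Since $F$ preserves volume and $\mathbb G$, one has $|F^j(R_l)\triangle R_l|\le2j\,b(R_l)$. Fix $j,i$, and put $u=\pm\mu_le_i$ and $g=g^{j,i}_{\pm\mu_l}$. Applying $F^{j+1}$ gives
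$$|(\mathbb G\cap g(R_l))\setminus R_l|\le|f_u(F^j(R_l)\setminus R_l)|+b(R_l)+|R_l\setminus F^{j+1}(R_l)|=o(\mu_l).$$
For a smooth $\psi\ge0$ compactly supported in $\{H<E\}$, it follows that
$$o(\mu_l)\ge\int_{g(R_l)}\psi-\int_{R_l}\psi=\pm\mu_l\int_{R_l}\operatorname{div}(\psi X_{j,i})+O(\mu_l^2).$$
Both signs are allowed, so $\int_R\operatorname{div}(\psi X_{j,i})=0$. Thus $X_{j,i}\mathbf 1_R=0$ on $\{H<E\}$ in the sense of distributions, and the same holds for all brackets.

By Assumption 2 and connectedness, $\mathbf 1_R$ is almost everywhere constant on $\{H<E\}$. This set has volume $1$, which contradicts $a\le|R|\le1-a$. $\square$

It remains to start the growth from a single state and to make errors correctable. Given $\nu$, call $\mathbf u\in\mathbb U_\mu^J$ *regular at* $x$ if the $n$-th singular value of $\partial x_J/\partial\mathbf u$, for $x_0=x$, is at least $\mu^\nu$. The state constraint is ignored in the next lemma.

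**Lemma 4.** *Under Assumptions 1 and 3, $\nu$ can be chosen so that the following hold for all $x\in\mathbb G$.*

1. *All but a fraction $\mu$ of the sequences in $\mathbb U_\mu^J$ are regular at $x$. All but a fraction $\mu$ are regular at the state from which they lead to $x$.*
2. *The states reached from $x$ by regular sequences contain a ball of radius $\mu^{2\nu+1}$. So do the states from which a regular sequence leads to $x$.*
3. *If $\mathbf u$ is regular at $x$, its final state can be reached from every state within $\mu^{2\nu+1}$ of $x$ by a sequence in $\mathbb U_{2\mu}^J$.*

PROOF. Fix $\bar x\in\mathbb G$ and let $D(x,\mathbf u)$ be a minor as in Assumption 3. There are a direction $e$ and an order $k$ such that $|\partial_e^kD|\ge c$ near $(\bar x,0)$.

If $k\ge1$, van der Corput's sublevel estimate says that $\{|D|\le\varepsilon\}$ has length at most $C\varepsilon^{1/k}$ on each segment parallel to $e$. So $|D|>\mu^{3k}$ outside a fraction $C\mu^2$ of the cube $\mathbb U_\mu^J$. If $k=0$, then $|D|\ge c$ on the whole cube.

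The $n$-th singular value is at least $c|D|$. By compactness there is therefore $\nu\ge2$ such that this singular value is at least $\mu^{\nu-1}$ outside a fraction $\mu$ of the cube, for all $x\in\mathbb G$ and for both plants. Along a given trajectory, the Jacobians of the two plants differ by the order of their columns and by a bounded factor with bounded inverse. This proves item 1.

The other items use the following form of the inverse function theorem. If a map with bounded second derivatives has $n$-th singular value at least $\sigma$ at a point, then the image of the ball of radius $t\le c\sigma$ about that point contains the ball of radius $\sigma t/2$ about its image.

For item 2, apply this with $t=c\mu^\nu$ at a sequence in $\mathbb U_{\mu/2}^J$ whose singular value is at least $\mu^{\nu-1}$. All sequences in that ball are regular. For item 3, moving the initial state by $\mu^{2\nu+1}$ changes the final state and the Jacobian by $O(\mu^{2\nu+1})$. Corrections of size $c\mu^\nu$ cover a ball of radius $c\mu^{2\nu}$, which is larger. $\square$

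A *$p$-block* is an admissible trajectory made of $J$ steps with a sequence regular at its initial state, followed by at most $p$ arbitrary steps. For compact $S$, let $\mathrm{Post}_p(S)$ be the set of final states of $p$-blocks starting in $S$. Let $\mathrm{Pre}_p(S)$ be the set of initial states of $p$-blocks ending in $S$. Both sets are compact.

**Corollary 1.** *Under Assumptions 1–3 there are $p_1$ and $c_1>0$ such that, **if** $x\in\mathbb K$ and $C\log(1/\mu)\le j\le c_1/\mu$, **then** $\mathrm{Post}_{p_1}^j(\{x\})$ and $\mathrm{Pre}_{p_1}^j(\{x\})$ have volume at least $c(\mu j)^Q$.*

PROOF. Once $p_1$ is fixed, $c_1$ is taken so small that the state constraint is inactive on all trajectories considered. Let $v_j$ be the volume of either set.

By Lemma 4 and Fubini's theorem, for any compact set there is a single sequence that is regular for a fraction at least $1-\mu$ of its points. So the $J$ regular steps of a block, taken forward or backward, multiply the volume by at least $1-C\mu$. By Lemma 2, the arbitrary steps raise a volume $v$ to at least $\min\{v_*,v+cp_1\varphi(v)\}$.

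The function $\varphi$ is increasing, and it satisfies $\varphi(v/2)\ge\varphi(v)/2$ and $\varphi(v)\ge\mu v$ for $v\le1$. For a large constant $p_1$ the gain therefore dominates the loss, and
$$v_{j+1}\ge\min\{v_*/2,\ v_j+\varphi(v_j)\}.$$
Lemma 4 gives $v_1\ge c\mu^{n(2\nu+1)}$. The volume at least doubles while it is below $\mu^Q$, which lasts $O(\log(1/\mu))$ blocks. Afterwards $v_j^{1/Q}$ gains at least $(2^{1/Q}-1)\mu$ per block until $v_j\ge v_*/2$, and that inequality then persists. $\square$

The main result can now be stated.

**Proposition 1.** ***If** Assumptions 1–3 hold, **then** there are constants $C,N_0,\beta$ such that the following hold for all small $\mu$.*

1. *$T_\mu\le C/\mu$.*
2. *For all $x,y\in\mathbb K$, some admissible trajectory from $x$ to $y$ consists of at most $C/\mu$ segments of at most $N_0$ steps each, with the following property. The end of each segment can be reached admissibly, in the same number of steps, from every state within $\mu^\beta$ of its beginning.*
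3. *$N_\mu(W)\le C/\mu$ for every penalty $W$ with $\mathbb D_W\subset\mathbb K$.*
4. *If some smooth function conserved by $F$ is nonconstant on $\mathbb K$, then $T_\mu\ge c/\mu$.*

PROOF. Take $j=\lfloor c_1/\mu\rfloor$. By Corollary 1 there is a constant $a\in(0,1/3]$ such that
$$S^+:=\mathrm{Post}^j_{p_1}(\{x\})\quad\text{and}\quad S^-:=\mathrm{Pre}^j_{p_1}(\{y\})$$
both have volume at least $2a$.

Let $S\subset\mathbb G$ be compact with $|S|\ge2a$. Discard the points with $H>E-C\mu$, so that the next $J$ steps are admissible. Then apply one sequence that is regular at a fraction at least $1-\mu$ of the remaining points. The resulting set has volume at least $|S|-C\mu\ge a$. By Lemma 3, each further step adds at least $c_a\mu$ as long as the volume is at most $1-a$. So for a large constant $p_2$,
$$|\mathrm{Post}_{p_2}(S)|\ge\min\{1-a,\ |S|+\mu\}.$$
Starting from $S^+$, the set obtained after $\lceil1/\mu\rceil$ such blocks has volume at least $1-a$. It therefore meets $S^-$. This joins $x$ to $y$ by $O(1/\mu)$ blocks of at most $N_0:=J+\max\{p_1,p_2\}$ steps, which proves item 1.

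For item 2, run the same construction with $\mu/2$ in place of $\mu$ and with a level $E'$ slightly below $E$. The assumptions remain valid for $E'$ because $E$ is a regular value. Item 3 of Lemma 4 provides the corrections, with $\beta=2\nu+2$. They change the intermediate states by $O(\mu)$, so these states stay in $\mathbb G$.

Item 3 follows by steering to $o$. Item 4 holds because a smooth conserved function changes by $O(\mu)$ per step. $\square$

**Remark 2.** A horizon valid for all penalties cannot be shorter than the time needed to reach $o$. Let $x$ and $o$ be interior points of $\mathbb K$, and suppose that $x$ cannot reach $o$ within $N$ steps. Take
$$W=\Lambda\min\{\operatorname{dist}(\cdot,o),\ \varepsilon+\operatorname{dist}(\cdot,x)\},$$
with $\Lambda$ large and then $\varepsilon$ small. Then $x\in\mathbb D_W\subset\mathbb K$, and $x$ minimizes $W$ over the states it can reach within $N$ steps. So $N_\mu(W)>N$.

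## 4 The choice of the penalty

If $H$ is nonconstant on $\mathbb K$, a terminal constraint confined to a small neighborhood of $o$ needs a horizon of at least $c/\mu$ to be feasible on $\mathbb K$. A suitable penalty does better. The first construction adds wells to a given penalty. Their centers are placed by a random covering argument of the kind used for probabilistic roadmaps [12].

**Proposition 2.** ***If** Assumptions 1–3 hold and the linearization of (1) at $(o,0)$ is controllable, **then** there are constants $C,N_1,s,\beta$ with the following property. Let $\mu$ be small, let $N_1\le N\le1/\mu$, and let $W_0$ be a penalty with $\mathbb D_{W_0}\subset\mathbb K$. There is a penalty*
$$W(x)=\min\Big\{W_0(x),\ \min_{1\le i\le P}\big[a_i+\mu^{-\beta}\operatorname{dist}(x,y_i)\big]\Big\} \tag{8}$$
*with $N_\mu(W)\le N$ and $P\le C(\mu N)^{-s}$.*

Thus a horizon $\varepsilon/\mu$ needs a number of wells that does not depend on $\mu$. A constant horizon needs polynomially many wells, with polynomial slopes.

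PROOF. Choose $E_0<E_1<E_2<E$ and put $\mathbb K_i:=\{H\le E_i\}$. Corollary 1 and Proposition 1 apply with $\mathbb K_2$ in place of $\mathbb K$. Let $N_1:=\max\{N_0,n\}$. A finite set of *sources* is chosen first, in one of two ways, with $C_2$ a large constant.

*Case $N\ge C_2\log(1/\mu)$.* Put $k=\lfloor c_2N\rfloor$. For a small constant $c_2\le1/2$, trajectories of $k$ steps from $\mathbb K$ stay in $\mathbb K_1$, and those from $\mathbb K_1$ stay in $\mathbb K_2$. By Corollary 1, each state of $\mathbb K_1$ reaches within $k$ steps a set of volume at least $v:=c(\mu N)^Q$.

Draw $P_0=\lceil v^{-1}\log(2/v)\rceil$ sources independently and uniformly in $\mathbb K_2$. The states of $\mathbb K_1$ that reach no source within $k$ steps have expected volume at most $(1-v)^{P_0}<v$. Fix a draw for which this volume is less than $v$. Every state of $\mathbb K$ then reaches a source within $2k\le N$ steps.

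*Case $N<C_2\log(1/\mu)$.* Take as sources a $\mu^\beta$-net of $\mathbb K$ with $P_0\le C\mu^{-n\beta}$ points.

In both cases, join each source to $o$ as in item 2 of Proposition 1. Group the segments into *hops* of $\lfloor N/N_0\rfloor$ segments, the last hop possibly shorter. Let the $y_i$ be the initial states of the hops. Let $r_i\ge1$ be the number of hops from $y_i$ to $o$, and put $\bar r:=\max_i r_i\le C/(\mu N)$. Then
$$P\le P_0\bar r\le C(\mu N)^{-s},\qquad s:=2+\max\{Q,n\beta\}.$$
Every state of $\mathbb K$ reaches $o$ or some $y_i$ within $N$ steps. In the second case it does so by following the first hop of a nearby source.

By controllability, there is an open neighborhood $\mathcal O$ of $o$ from which $o$ is reached admissibly in $n$ steps. Put
$$w:=\min\{1,\inf_{\mathbb G\setminus\mathcal O}W_0\},\qquad a_i:=\frac{w\,r_i}{2\bar r}.$$

Let $W(x)\le1$. If the minimum in (8) is attained by well $i$, then $\operatorname{dist}(x,y_i)\le\mu^\beta$. So $x$ can be steered to the end of that hop, where
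$$W\le\frac{w(r_i-1)}{2\bar r}\le(1-1/\bar r)\,W(x).$$
Otherwise $W(x)=W_0(x)$ and $x\in\mathbb K$. If $x\in\mathcal O$, steer to $o$. If not, then $W(x)\ge w$, and steering to $o$ or to some $y_i$ gives a value at most $w/2$. Hence (4) holds with $\gamma=\max\{1/2,1-1/\bar r\}$. $\square$

The penalty (8) depends on $\mu$, and Section 6 shows that this cannot be avoided in general. The next result gives a class of plants with drift for which one penalty and one horizon serve for all $\mu$, as in the driftless example of [1]. The Jurdjevic–Quinn method [14] uses only the fields $\mathrm{ad}_{X_0}^kX_i$. Here their brackets of any length may be used. The proof combines nilpotent approximation [22] with the idea of letting the drift rotate the available directions, used for instance in [3].

**Proposition 3.** *Consider a sampled plant (3) that satisfies Assumption 1. **Assume that:***

1. *The fields $\mathrm{ad}^k_{X_0}X_i$, with $k\ge0$ and $i\ge1$, span a finite-dimensional real space $\mathcal V$. Brackets of its elements of length at most $d$ have rank $n$ on $\mathbb G$.*
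2. *The operator $\mathcal A:=\mathrm{ad}_{X_0}|_{\mathcal V}$ is diagonalizable over $\mathbb C$, with purely imaginary eigenvalues of modulus less than $\pi/\tau$.*

***Then** there is $N$ such that $N_\mu(W)\le N$ for all $\mu\in(0,1]$ and for every penalty $W$ that satisfies $W\circ F\le W$ and $\mathbb D_W\subset\mathbb K$ and has no local minimum in $\mathbb D_W\setminus\{o\}$.*

PROOF. The variable $\zeta(t):=e^{-tX_0}(x(t))$ satisfies $\dot\zeta=\dot\Gamma(t)(\zeta)$, where $\Gamma$ is the path in $\mathcal V$ defined by
$$\dot\Gamma(t)=\sum_iu_i(t)\,e^{t\mathcal A}X_i .$$
The linear system on $\mathcal V$ with matrix $\mathcal A$ and input vectors $X_i$ is controllable. The bound on the eigenvalues keeps it controllable after sampling, and $e^{t\mathcal A}$ is bounded for $t\in\mathbb R$. So, from any sampling instant, any increment $\Delta$ of $\Gamma$ can be produced in $\dim\mathcal V$ steps. The inputs can be taken linear in $\Delta$ and bounded by $C|\Delta|$.

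Let $\mathfrak g$ be the free nilpotent Lie algebra of step $d$ over $\mathcal V$. The iterated integrals of a path up to order $d$ form its *signature*. Signatures multiply under concatenation, and their logarithms lie in $\mathfrak g$. Chow's construction by commutators, applied degree by degree, gives uniformly Lipschitz paths $\Gamma_a:[0,1]\to\mathcal V$ with log-signature $a$. They depend continuously on $a$ in the closed unit ball of $\mathfrak g$.

Cut $[0,1]$ into $k$ equal parts and produce the $k$ increments of $\Gamma_a$ as above. Corresponding pieces of the two paths have equal increments and length $O(1/k)$, so their signatures differ by $O(k^{-2})$. The log-signature $\lambda(a)$ of the new path is thus continuous in $a$ and equals $a+O(1/k)$. Fix $k$ so that $|\lambda(a)-a|\le1/2$ and the inputs lie in $\mathbb U_1$. Put $N:=k\dim\mathcal V$.

Multiply these inputs by a small $\mu$. The log-signature becomes $D_\mu\lambda(a)$, where $D_\mu$ multiplies the part of degree $l$ by $\mu^l$. In a chart around $x\in\mathbb K$, the Chen–Fliess expansion gives
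$$\zeta(N\tau)=\Pi_x(D_\mu\lambda(a))+e(a),\qquad|e(a)|\le C\mu^{d+1},$$
with $e$ continuous. The polynomial map $\Pi_x$ satisfies $\Pi_x(0)=x$, and its differential at $0$ evaluates brackets at $x$. By the rank condition it has a local Lipschitz right inverse $\Sigma_x$ with $\Sigma_x(x)=0$, uniformly in $x$.

For $|y-x|\le c\mu^d$ with $c$ small, the continuous map
$$a\mapsto a-\lambda(a)+D_\mu^{-1}\Sigma_x(y-e(a))$$
sends the unit ball into itself. At a fixed point, given by Brouwer's theorem, $\zeta(N\tau)=y$. So for small $\mu$, every point of $B(F^N(x),c\mu^d)$ is reached admissibly from $x$ in $N$ steps.

Let $\underline W(x)$ be the infimum of $W$ over this ball. It is upper semicontinuous and vanishes near $o$. For $x\in\mathbb D_W\setminus\{o\}$, the hypotheses on $W$ give
$$\underline W(x)<W(F^N(x))\le W(x).$$
By compactness $\sup\underline W/W<1$, which gives (4). Increasing $\mu$ can only shorten the horizon. $\square$

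## 5 Implementation Issues

The first issue is to verify the assumptions from a continuous-time model. Only the values of the fields near $\mathbb G$ matter, so $X_1,\dots,X_m$ may be cut off outside $\{H\le E+2\}$ to make the flows complete.

**Proposition 4.** *Let $M$ and the fields in (3) be analytic, and let $H$ and $E$ be as in Assumption 1. **If** $\operatorname{div}X_0=0$, $X_0H=0$, and the Lie algebra generated by the $\mathrm{ad}_{X_0}^kX_i$ ($k\ge0$, $i\ge1$) has rank $n$ on $\mathbb G$, **then** the sampled plant satisfies Assumptions 1–3 for every $\tau$ below a threshold that does not depend on $\mu$.*

PROOF. Assumption 1 is immediate. The fields (2) are
$$X_{j,i}=\int_{j\tau}^{(j+1)\tau}(e^{tX_0})^*X_i\,dt .$$
Their $k$-th difference in $j$ at $j=0$, divided by $\tau^{k+1}$, tends to $\mathrm{ad}^k_{X_0}X_i$ with all derivatives as $\tau\to0$. Compactness gives Assumption 2.

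Under the stated rank condition, every $x\in\mathbb G$ admits arbitrarily small smooth inputs on $[0,1]$ along which the linearization of (3) is controllable [21]. Approximate such an input, and $n$ variations of it with independent effects, by sampled signals. For small $\tau$ and $J=\lceil1/\tau\rceil$, the map $\mathbf u\mapsto x_J$ then has rank $n$ somewhere in a small cube about $0$. The same holds for nearby initial states, so one threshold for $\tau$ serves on all of $\mathbb G$.

This map is analytic on the cube. Its minors therefore cannot all vanish to infinite order at $0$. The reversed plant is treated in the same way. $\square$

The second issue is to turn contraction into feedback. Let $L\ge0$ be a continuous stage cost on $\mathbb G\times\mathbb U_1$, positive for $x\ne o$, with maximum $\bar L$. Consider the free-horizon problem of [1] with a constant weight $z$:
$$V(x):=\min\Big\{z\sum_{\ell=1}^qL(x_\ell,u_{\ell-1})+W(x_q)\ :\ 1\le q\le N,\ \text{admissible trajectories from }x\Big\}. \tag{9}$$
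It has no terminal constraint and is feasible on all of $\mathbb G$. The first input of a minimizer is applied at each step. The following argument is that of Lemmas 2 and 3 in [1].

**Proposition 5.** *Let Assumption 1 hold, and let (4) hold on $\mathbb D_W$ with horizon $N$ and factor $\gamma$. Let $\mathcal O$ be an open neighborhood of $o$, and let $w$ and $\underline L$ be positive lower bounds for $W$ and $L$ outside $\mathcal O$. **If** $0<z\le(1-\gamma)w/(N\bar L)$, **then** every closed-loop trajectory from $\mathbb D_W$ stays in $\mathbb G$ and enters $\mathcal O$ in finite time. If also $\mathbb D_W\subset\mathbb K$ and $N\ge T_\mu$, it does so within $1+T_\mu\bar L/\underline L$ steps.*

PROOF. By (4) and the bound on $z$, one has $V\le W$ on $\mathbb D_W\setminus\mathcal O$. Let $V(x)\le1$ and suppose that the successor $x^+$ lies outside $\mathcal O$.

If the optimal $q$ exceeds $1$, the shifted sequence gives $V(x^+)\le V(x)-z\underline L$. If $q=1$, then $W(x^+)\le V(x)-z\underline L$. So $x^+\in\mathbb D_W\setminus\mathcal O$, and the same inequality follows.

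Since $V\ge0$, this can happen only finitely often. If $N\ge T_\mu$, steering to $o$ shows that $V\le zT_\mu\bar L$ initially, which gives the bound on the time. $\square$

If the linearization at $o$ is stabilizable, $\mathcal O$ can be chosen invariant under a local stabilizing feedback that respects the constraints. Switching to that feedback in $\mathcal O$ makes $o$ asymptotically stable, with $\mathbb D_W$ in its domain of attraction.

## 6 Illustrative Examples

*A rigid body with one weak torque.* Consider Euler's equations with moments of inertia $2,3,4$:
$$\dot x=(a_1x_2x_3,\ a_2x_3x_1,\ a_3x_1x_2)+u\,b,\qquad a=(-\tfrac12,\tfrac23,-\tfrac14),\quad b=(1,1,1).$$
The drift is divergence-free and conserves $H=2x_1^2+3x_2^2+4x_3^2$.

If the Lie algebra of Proposition 4 contains constant fields $v$ and $v'$, it also contains $[v,[v',X_0]]=D^2X_0(v,v')$. Starting from $b$, this produces $a$, and then
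$$(a_1+a_2+a_3)\,a-(a_1^2,a_2^2,a_3^2).$$
These three vectors are independent because the $a_i$ are distinct. So for $E_0>0$ and every small fixed $\tau$, the time $T_\mu$ is of exact order $1/\mu$. This holds although the linearization at rest has only one controllable direction.

*Swing-up.* Consider a frictionless multi-link pendulum with a weak torque at each joint, and let $E$ exceed its maximal potential energy. The fields $X_i$ and $[X_0,X_i]$ span every tangent space, and the linearization at each equilibrium is controllable. For small $\tau$, Propositions 1 and 2 apply with any equilibrium in $\mathbb K$ as the target, including an inverted one. No information about the free motion is needed.

*A closed quantum system.* Let $\dot\psi=-\mathrm i(A_0+uA_1)\psi$ evolve on the projective space of $\mathbb C^l$, $l\ge2$, with $A_0,A_1$ Hermitian. Suppose that the traceless parts of $\mathrm iA_0$ and $\mathrm iA_1$ generate $\mathfrak{su}(l)$. The space $\mathcal V$ generates a nonzero ideal of this simple algebra, hence all of it. The operator $\mathcal A$ is skew-adjoint.

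For a unit eigenvector $e$ of $A_0$, the penalty $W=1-|\langle e,\psi\rangle|^2$ is conserved and has only one local minimum. For small $\tau$, Proposition 3 gives a horizon independent of the field amplitude. The spectral and direct-coupling conditions of Lyapunov control [18] are not needed.

*A shear flow.* The last example shows the limits of a fixed penalty. On $(\mathbb R/2\pi\mathbb Z)^2$, with $H=0$ and $o=(0,0)$, let
$$\theta^+=\theta+\omega(y)+u_1,\qquad y^+=y+u_2, \tag{10}$$
where $\omega$ is smooth and $\omega(0)=0$. Assumptions 1–3 hold and the linearization is controllable. Since $\cos y$ is conserved, $T_\mu$ is of exact order $1/\mu$.

**Proposition 6.** *The following hold for the plant (10).*

1. ***If** $\omega(y)=\sin^jy$ with $j\ge1$, **then** every penalty $W$ satisfies $N_\mu(W)\ge c\,\mu^{-j/(j+1)}$ for all sufficiently small $\mu$.*
2. ***If** $\eta(\mu)\to0$ as $\mu\to0$, **then** there are a smooth $\omega$ and a sequence $\mu_k\to0$ such that every penalty $W$ satisfies $N_{\mu_k}(W)\ge\eta(\mu_k)/\mu_k$ for all sufficiently large $k$.*

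*The thresholds on $\mu$ and $k$ depend on $W$.*

PROOF. See Appendix A.

So no prescribed rate smaller than $1/\mu$ can replace item 3 of Proposition 1, even for the best penalty chosen independently of $\mu$. For the same plants, Proposition 2 gives a constant horizon with a penalty that depends on $\mu$ and has polynomially many terms.

## 7 Conclusion and future work

Under Assumptions 1–3, inputs of size $\mu$ steer a conservative plant across $\mathbb K$ in $O(1/\mu)$ steps. This proves the conjectured contraction of arbitrary penalties for this class, at a rate that cannot be improved over the class. Shorter horizons are obtained by adding wells when the linearization at the target is controllable, and by using a conserved penalty under the conditions of Proposition 3.

The constants are not explicit, since Lemma 3 rests on compactness, and problem (9) is assumed to be solved globally. Explicit constants and an efficient way to place the wells would be useful next steps. It also remains open whether every plant in the class has a fixed penalty with $\mu N_\mu(W)\to0$. Proposition 6 only shows that such convergence could be arbitrarily slow.

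## Appendix A. Proof of Proposition 6

Fix a penalty $W$. Let $0<\rho\le1/2$, and suppose that
$$0<a\le\omega\le b\ \text{ on }[\rho,3\rho],\qquad \mu\le\rho a .$$
Consider the compact wedge
$$S:=\{(\theta,y):\ 0\le\theta\le1/2,\ |y-2\rho|\le2\rho\theta\}.$$
On $S$ one has $y\in[\rho,3\rho]$. A step from $S$ therefore increases $\theta$ by an amount $\Delta\theta\in[a/2,2b]$, and it changes $y$ by at most $\mu\le2\rho\,\Delta\theta$. So a trajectory can leave $S$ only by passing $\theta=1/2$.

Let $x$ minimize $W$ on $S$. Then $0<W(x)\le W(0,2\rho)$, and the upper bound tends to zero with $\rho$. Since $W$ is bounded away from zero on $\{1/4\le\theta\le1/2\}$, for small $\rho$ one has $x\in\mathbb D_W$ and $\theta(x)\le1/4$. Every trajectory from $x$ with at most $1/(8b)$ steps then stays in $S$, where $W\ge W(x)$. Consequently
$$N_\mu(W)>\frac1{8b}. \tag{A.1}$$

For item 1, take $a=(\rho/2)^j$ and $b=(3\rho)^j$, with $\rho$ determined by $\mu=\rho a$.

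For item 2, put $\rho_k=4^{-k}$. Choose smooth functions $\chi_k$ with disjoint supports in $(0,1)$ such that $\chi_k=1$ on $[\rho_k,3\rho_k]$. Choose $\omega_k>0$ so small that $\omega:=\sum_k\omega_k\chi_k$ converges with all derivatives and that $\mu_k:=\rho_k\omega_k$ satisfies $\eta(\mu_k)\le\rho_k/8$. Then (A.1) with $a=b=\omega_k$ gives, for large $k$,
$$N_{\mu_k}(W)>\frac{\rho_k}{8\mu_k}\ge\frac{\eta(\mu_k)}{\mu_k}.\qquad\square$$
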